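# Constant gradients of the hardware-efficient ansatz, one gate at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep variational quantum circuit can only be trained if its initial gradient is large enough to measure. Park, Kang, and Huh [arXiv:2403.04844] proved such a guarantee for the hardware-efficient ansatz (HEA) with $N$ qubits and $p$ blocks: a gradient component of constant magnitude at the origin keeps a constant magnitude when all parameters lie in $[0,\gamma/(pN)]$, for some constant $\gamma>0$. The observable may be a Pauli string or a local Hamiltonian. Their proof relies on the truncated Floquet–Magnus expansion. In this paper, we prove the full theorem from one double commutator and the fundamental theorem of calculus. The idea is to switch on the parameters in the order in which the gates act, so that the observable has no opportunity to spread. The proof gives an explicit $\gamma$, holds for every $N$ and $p$, and allows parameters of either sign.

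---

Variational quantum algorithms minimize an expectation value by adjusting the parameters of a quantum circuit [1]. For deep circuits with random parameters, the gradient is typically exponentially small in the number of qubits, a phenomenon known as barren plateaus [2]. One remedy is to start the optimization near a point where the gradient is known to be large [3–6].

Most guarantees for this remedy concern averages over random parameters. Park and Killoran [7] obtained a constant lower bound at *every* point of a small parameter region for the Hamiltonian variational ansatz. Park, Kang, and Huh [8] extended it to the hardware-efficient ansatz (HEA) at any depth. Both proofs approximate the circuit by evolutions under time-independent local Hamiltonians, and both control the error with the Floquet–Magnus theorem of Kuwahara, Mori, and Saito [9].

General smoothness estimates [6, 10, 11] account for only part of this result. They bound second derivatives by the norm of the observable, which settles the case of a Pauli string. However, a local Hamiltonian has a norm of order $N$, so the resulting parameter range is too small by a factor of $N$. Counting gates in light cones, as in Ref. [12], helps for shallow circuits, but the light cones of a deep circuit cover the whole lattice.

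In this paper, we treat both kinds of observables with one short, self-contained argument. We integrate second derivatives along a path on which they are easy to bound. On this path, the observable enters only through its commutator with an operator on one site and its neighbors.

***Hardware-efficient ansatz.***—Place $N$ qubits on a graph with edge set $E$ and maximum degree $\Delta$. For a finite-dimensional lattice, $\Delta$ is a constant. The HEA with $p$ blocks maps an arbitrary initial state $|\psi_0\rangle$ to $|\psi(\boldsymbol\theta)\rangle=V_p\cdots V_1|\psi_0\rangle$, where

$$
V_i=W\prod_{j=1}^N e^{-iZ_j\theta_{i,j+N}/2}\prod_{j=1}^N e^{-iX_j\theta_{i,j}/2},
\qquad
W=\prod_{\langle j,j'\rangle\in E}W_{j,j'}. \tag{1}
$$

The $W_{j,j'}$ are mutually commuting two-qubit gates, the main example being $W_{j,j'}=\mathrm{CZ}$. We write $C(\boldsymbol\theta)=\langle\psi(\boldsymbol\theta)|O|\psi(\boldsymbol\theta)\rangle$ for the cost function, $\partial_{n,m}=\partial/\partial\theta_{n,m}$, and $\|\cdot\|$ for the operator norm.

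As in Refs. [7, 8], a $k$-local Hamiltonian is a sum $O=\sum_S h_S$ of terms with bounded norms, each supported on a set $S$ of at most $k$ nearby sites. The only property we need is that its strength per site,

$$
J=\max_j\sum_{S\ni j}\|h_S\|, \tag{2}
$$

is bounded independently of $N$.

***Constant gradients near the origin.***—Our result bounds how far a gradient component can move from its value at $\boldsymbol\theta=0$.

**Theorem 1.** *Set $\kappa=1$ if $O$ is a Pauli string, and $\kappa=(\Delta+1)J$ if $O$ is a $k$-local Hamiltonian. Then, for all $n,m$ and all real $\boldsymbol\theta$,*

$$
\bigl|\partial_{n,m}C(\boldsymbol\theta)-\partial_{n,m}C(0)\bigr|\le\kappa\sum_{i,j}|\theta_{i,j}|. \tag{3}
$$

*In particular, suppose that $|\partial_{n,m}C(0)|\ge g>0$, and let $\gamma=g/(4\kappa)$. Then $|\partial_{n,m}C(\boldsymbol\theta)|\ge g/2$ whenever $|\theta_{i,j}|\le\gamma/(pN)$ for all $i,j$.*

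Since $\kappa$ is bounded independently of $N$ and $p$, the case $g=\Omega(1)$ gives Theorem 1 of Ref. [8].

Appendix A contains the complete proof. We move from $0$ to $\boldsymbol\theta$ one parameter at a time, starting with the gate that acts first. Each step involves a second derivative with respect to two gates: gate $(n,m)$ and the gate being switched on. All rotations after the later of these two gates are still the identity. Only a power of $W$ therefore separates that gate from the observable, and no power of $W$ spreads a single-site operator beyond the neighboring sites. Whatever the earlier gates do drops out by unitary invariance of the norm.

This proof differs from that of Ref. [8] in three ways. First, the circuit is never approximated, so it needs no effective Hamiltonians, no Floquet–Magnus theorem, and no lemma transferring an approximation error to the gradient. Second, the entangling gates stay in place, so it needs no rewriting of the circuit and no distinction between even and odd $p$. Finally, there is no error term to absorb by taking $N$ large, which makes the constants explicit and valid at every size.

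The closest earlier argument is the speed limit of gradients in Proposition 1 of Ref. [7], adapted as Lemma A.1 of Ref. [8]. It integrates double commutators over two effective evolution times. We borrow that computation, and our contribution is to see that it applies directly to the gate angles when they are taken in chronological order. Changing one gate at a time is the standard hybrid argument [13]. Commutators with the observable propagated at the center of a parameter region also appear in the variance bounds of Ref. [5].

***Limits of the parameter condition.***—A footnote in Ref. [8] anticipates an extension from lattices to arbitrary graphs. Theorem 1 provides this extension for Pauli strings, because $\kappa=1$ on every graph. For Hamiltonians with bounded $J$, it covers all graphs of bounded degree. Appendix B shows that the degree restriction cannot simply be removed, and that the scale $1/(pN)$ is optimal for Pauli strings. Neither fact is used in the proof.

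***Conclusion and outlook.***—The small-parameter guarantee for the HEA follows from an elementary Lipschitz estimate at the origin. The same estimate also recovers the guarantee of Ref. [7] for the Hamiltonian variational ansatz (see the Remark in Appendix A). It does not address the many-body localized initialization of Ref. [8], where the $Z$ rotations are large and the argument given there is phenomenological.

## Appendix A: Bounding the change of the gradient by the sum of the parameters

We prove an estimate for general circuits and then evaluate its constant for the HEA.

### 1. Gradient bound for a general parameterized circuit

Let $C=\langle\psi_0|U^\dagger OU|\psi_0\rangle$ with

$$
U=U_M\cdots U_1,\qquad U_b=K_b\,e^{-i\theta_bG_b/2}, \tag{A.1}
$$

where each $K_b$ is a fixed unitary and each $G_b$ is Hermitian with $\|G_b\|\le1$. Propagating the observable back through the fixed gates alone gives

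$$
O_b=(K_M\cdots K_b)^\dagger\,O\,(K_M\cdots K_b).
$$

**Lemma A.1.** *If $\|[G_b,O_b]\|\le2\kappa$ for all $b$, then $|\partial_aC(\boldsymbol\theta)-\partial_aC(0)|\le\kappa\sum_b|\theta_b|$ for all $a$ and $\boldsymbol\theta$.*

*Proof.* Fix $r\le s$, and hold all parameters with index greater than $s$ at zero. Then $C=\langle\phi|T^\dagger O_sT|\phi\rangle$, where

$$
T=e^{-i\theta_sG_s/2}\,U_{s-1}\cdots U_r,\qquad|\phi\rangle=U_{r-1}\cdots U_1|\psi_0\rangle,
$$

and empty products are the identity. Rotation $s$ is the leftmost factor of $T$ and rotation $r$ is the rightmost. Hence $\partial_sT=-\tfrac i2G_sT$ and $\partial_rT=-\tfrac i2TG_r$, also when $r=s$. Differentiating twice gives

$$
|\partial_r\partial_sC|
=\tfrac14\Bigl|\langle\phi|\bigl[G_r,\;T^\dagger[G_s,O_s]T\bigr]|\phi\rangle\Bigr|
\le\tfrac12\bigl\|[G_s,O_s]\bigr\|\le\kappa. \tag{A.2}
$$

Now let $\boldsymbol\theta$ be arbitrary, and switch on its entries in order:

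$$
\partial_aC(\boldsymbol\theta)-\partial_aC(0)
=\sum_{b=1}^M\int_0^{\theta_b}\partial_b\partial_aC(\theta_1,\dots,\theta_{b-1},t,0,\dots,0)\,dt. \tag{A.3}
$$

In the $b$-th integrand, all parameters with index greater than $\max\{a,b\}$ vanish. Since partial derivatives commute, Eq. (A.2) with $r=\min\{a,b\}$ and $s=\max\{a,b\}$ bounds its magnitude by $\kappa$. ∎

### 2. Applying the bound to the hardware-efficient ansatz

*Proof of Theorem 1.* Number the $M=2pN$ rotations in the order in which they act. The HEA then has the form of Eq. (A.1), with $K_b=W$ at the end of each block and $K_b$ the identity elsewhere. Each $G_b$ is $X_j$ or $Z_j$ for some site $j$, and $K_M\cdots K_b=W^q$ for some integer $q$. Thus

$$
\|[G_b,O_b]\|=\|[P,O]\|,\qquad P=W^qG_bW^{-q},\qquad\|P\|=1.
$$

If $O$ is a Pauli string, then $\|[P,O]\|\le2$.

If $O=\sum_Sh_S$, note that the factors of $W$ commute, so those not touching $j$ cancel in $P$. Hence $P$ acts only on $j$ and its neighbors. The terms $h_S$ that meet these at most $\Delta+1$ sites have total norm at most $(\Delta+1)J$, and all other terms commute with $P$. This gives $\|[P,O]\|\le2(\Delta+1)J$.

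In both cases, Lemma A.1 yields Eq. (3). If all $|\theta_{i,j}|\le\gamma/(pN)$, the right-hand side of Eq. (3) is at most $2\kappa\gamma=g/2$, so $|\partial_{n,m}C(\boldsymbol\theta)|\ge g/2$. ∎

**Remark.** For a circuit $e^{-i\vartheta_MH_M}\cdots e^{-i\vartheta_1H_1}$ with $\|H_b\|\le h$ and $\|[H_b,O]\|\le c$, apply Lemma A.1 with $G_b=H_b/h$ and $\theta_b=2h\vartheta_b$. It shows that $\partial C/\partial\vartheta_a$ differs from its value at the origin by at most $2hc\sum_b|\vartheta_b|$. For local Hamiltonians $H_b$ and a bounded observable on a constant number of sites, we have $h=\mathcal O(N)$ and $c=\mathcal O(1)$. This recovers Theorem 1 of Ref. [7].

## Appendix B: Examples limiting the parameter range and the graph

Both examples use CZ entangling gates and the well-known phase sensitivity of Greenberger–Horne–Zeilinger states [14].

### 1. Optimality of the scale $1/(pN)$ for Pauli strings

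On any graph, take $O=Y_1X_2\cdots X_N$ and $|\psi_0\rangle=W^{-p}(|0^N\rangle+|1^N\rangle)/\sqrt2$. Set all $X$ angles to zero, and let $\sigma$ be the sum of the $pN$ remaining angles. All gates are now diagonal, so the output is $(|0^N\rangle+e^{i\sigma}|1^N\rangle)/\sqrt2$ up to a phase, and $C=\sin\sigma$.

The derivative with respect to any $Z$ angle is $\cos\sigma$. It equals $1$ at the origin and vanishes when all $Z$ angles equal $\pi/(2pN)$. Theorem 1 gives $\gamma=1/4$ here, and no $\gamma\ge\pi/2$ is possible.

### 2. Failure for a local Hamiltonian on the star graph

Take $p=2$ and the star graph with center $1$ and $\ell=N-1$ leaves. Write $A=\sum_{j\ge2}X_j$ and $\Pi=Z_2\cdots Z_N$. The Hamiltonian $O=Z_1+A$ is $1$-local with $J=1$. Choose

$$
|\psi_0\rangle=\frac{|0\rangle+e^{-i\pi/4}|1\rangle}{\sqrt2}\otimes\frac{|+\rangle^{\otimes\ell}+|-\rangle^{\otimes\ell}}{\sqrt2}.
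$$

We evaluate $\partial_{2,1}C$ at the point where $\theta_{1,j}=t$ for $2\le j\le N$ and all other parameters vanish. Since $WX_1W=X_1\Pi$ anticommutes with $O$,

$$
\partial_{2,1}C=\tfrac i2\bigl\langle[X_1\Pi,O]\bigr\rangle=\langle Y_1\rangle\langle\Pi\rangle+\langle X_1\rangle\langle i\Pi A\rangle,
$$

where the expectation values are taken in $e^{-itA/2}|\psi_0\rangle$.

The center has $\langle X_1\rangle=-\langle Y_1\rangle=1/\sqrt2$. The leaves are in the state $(e^{-i\ell t/2}|+\rangle^{\otimes\ell}+e^{i\ell t/2}|-\rangle^{\otimes\ell})/\sqrt2$, so $\langle\Pi\rangle=\cos\ell t$ and $\langle i\Pi A\rangle=\ell\sin\ell t$. Therefore,

$$
\partial_{2,1}C=\frac{\ell\sin\ell t-\cos\ell t}{\sqrt2}.
$$

This component has magnitude $1/\sqrt2$ at the origin and vanishes at $t=\ell^{-1}\arctan(1/\ell)\le\ell^{-2}$. For any fixed $\gamma>0$, that value lies in $[0,\gamma/(2N)]$ once $N$ is large enough.
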